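\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pc}{p_{\mathrm{c}}}
\newcommand{\ptar}{p_{\mathrm{tar}}}

\title{Sharp Connectivity Thresholds for Binary Log-Linear Learning\\ with Stochastic Communication Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how reliable the communication links must be for binary log-linear learning to select the maximizers of a finite potential game, regardless of how the agents act when a message is lost. The action constraints are assumed to be reachable and reversible, and constants depend on the size of the game. Let $\epsilon=\exp(-1/\tau)$, where $\tau$ is the temperature, and let $\Delta$ and $d$ be the optimality gap and the critical depth of the potential. If a fraction $q$ of the updates suffer an outage, with arbitrary dependence between outages, the long-run probability of missing the maximizers is $O(\min\{1,\epsilon^{\Delta}+q\epsilon^{-d}\})$. In every game, this order is attained by a two-state bursty channel when the agents toss a fair coin during outages. The link failure probability that can be tolerated in the worst case, for a target probability $\ptar$, is therefore of order $(1-\ptar)^{1+d/\Delta}$. For independent links, we replace the sufficient condition of Muralidharan, Yan and Mostofi with one that is necessary and sufficient for selection under all outage behaviors. When these links are identical, the condition has a single transition point in every game.
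\end{abstract}

\section{Introduction}

Potential games \cite{MS96} are a standard way to distribute an optimization problem over a team of agents. Log-linear learning \cite{Blume} is of particular interest in these games because, at a low temperature $\tau$, it spends most of its time at the maximizers of the potential. Binary log-linear learning (BLLL) \cite{AMS,MS12} keeps this property when the next action of an agent is constrained by its current one. Both guarantees presume that the updating agent can evaluate its utility, which in a wireless network requires its messages to arrive.

Muralidharan, Yan and Mostofi \cite{MYM} studied BLLL when links fail independently with probability about $\epsilon^{m}$, where $\epsilon=\exp(-1/\tau)$. They proved that any target probability for the maximizers is reached at a low temperature, provided that $m$ is large enough to leave every transition resistance unchanged \cite[Theorems 3 and 4]{MYM}. If the behavior of the agents during a failure is unknown, this asks that $m$ be at least the largest resistance $R_{\max}$. The condition is only sufficient, and the resulting threshold on the connectivity is not explicit. In their two-agent example it gives $m\geq3$, whereas an enumeration of trees shows a transition at $m=1$.

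Later work has addressed related questions. Brown, Borowski and Marden \cite{BBM} showed that a lasting loss of communication can make very poor outcomes stable. Hill, Collins and Brown \cite{HCB} studied the choice of temperature in covering games whose agents are either all informed or all blind. For binary coordination games over noisy channels, Akyol and Vasconcelos \cite{AV} identified the stationary distribution when payoffs are averaged over the channel, and gave a high-temperature expansion when they are not. The closest general result is that of Maddux, Ouhamma and Kamgarpour \cite[Theorem 9]{MOK}. It gives a finite-time guarantee for Markovian perturbations of log-linear learning with unconstrained actions, through a mixing-time bound. It too is a sufficient condition. To our knowledge, the reliability that a given game actually requires has not been determined.

In this paper, we determine it in the worst case over the behavior of the agents during outages. For arbitrarily dependent links, the answer is governed by the critical depth $d$ of the potential, the constant that governs cooling schedules in simulated annealing \cite{Hajek,HS}. We prove a finite-time bound (Theorem \ref{thm:upper}) and a converse that matches its long-run form in every game and at every temperature (Theorem \ref{thm:lower}). Together they give an explicit connectivity threshold of optimal order (Theorem \ref{thm:target}). For the independent links of \cite{MYM}, we find the exact worst-case error exponent (Theorem \ref{thm:exact}). When the links are identical, this yields a single transition point $m_0$, which is at most $d$ and strictly less than $R_{\max}$ (Theorem \ref{thm:transition}). It equals $d$ in every two-agent game with unconstrained actions, which explains the transition seen in \cite{MYM}. Section \ref{sec:examples} gives examples.

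\section{Problem Setup}

This section fixes the game and the learning rule, records the consequence of the tree formula that we need, and describes the links.

\subsection{Potential Game}

There are $n\geq2$ agents, $\I=\{1,\dots,n\}$, with finite action sets $\A_i$ and utilities $U_i$ on $\A=\prod_i\A_i$. We write $N=|\A|$.

\begin{definition}[Potential Game \cite{MS96}]
The game has potential $\phi:\A\to\mathbb{R}$ if $U_i(y)-U_i(x)=\phi(y)-\phi(x)$ whenever $x$ and $y$ differ only in the action of agent $i$.
\end{definition}

An agent playing $a_i$ can switch only to actions in a nonempty set $\A_i^{\mathrm{cons}}(a_i)$, whose size is $K_i(a_i)\leq K$. We write $x\sim y$, and call $(x,y)$ a \emph{move} of agent $i$, if $x$ and $y$ differ exactly in coordinate $i$ and $y_i\in\A_i^{\mathrm{cons}}(x_i)$. As in \cite{MS12,MYM}, we assume throughout that $\sim$ is symmetric (reversibility) and that the graph of moves is connected (reachability). Its diameter is $D$. The actions are \emph{unconstrained} if $\A_i^{\mathrm{cons}}(a_i)=\A_i$ for all $i$ and $a_i$.

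We also assume that $\phi$ is not constant. Let $\A^*$ be its set of maximizers, $\B=\A\setminus\A^*$, and $\psi=\max\phi-\phi$.

\begin{definition}[Gap and Critical Depth]
The gap is $\Delta=\min_{x\in\B}\psi(x)$. The depth $d(x)$ is the minimum, over paths of moves from $x$ to $\A^*$, of the largest value of $\phi(x)-\phi(u)$ at a vertex $u$ of the path. The critical depth is $d=\max_x d(x)$.
\end{definition}

The symbol $c$ denotes a positive constant that depends only on $n$, $K$ and $N$, and may change between occurrences. The relation $\asymp$ means equality up to such constant factors.

\subsection{Binary Log-Linear Learning}

At each step, an agent $i$ is drawn uniformly, and it draws a trial action uniformly from its constrained set. If this would change the profile from $x$ to $y$, the agent accepts with probability $1/(1+\epsilon^{U_i(y)-U_i(x)})$. With perfect links, the transition matrix $P$ therefore satisfies, for $x\sim y$,
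\begin{equation}\label{eq:P}
P(x,y)=\frac{1}{nK_i(x_i)}\,\frac{\epsilon^{\psi(y)}}{\epsilon^{\psi(x)}+\epsilon^{\psi(y)}},
\qquad b\,\epsilon^{R(x,y)}\leq P(x,y)\leq\epsilon^{R(x,y)}.
\end{equation}
Here $b=1/(2nK)$, and $R(x,y)=(\phi(x)-\phi(y))^+$ is the \emph{resistance} of the move. Its largest value is $R_{\max}$. Note that $\psi(x)+R(x,y)=\max\{\psi(x),\psi(y)\}$.

By \eqref{eq:P}, $P$ is reversible with respect to $\pi(x)\propto w(x)\epsilon^{\psi(x)}$, where $w(x)=\prod_iK_i(x_i)$. With $\omega=\max w/\min w\leq K^n$, we have
\begin{equation}\label{eq:pi}
\omega^{-1}\epsilon^{\psi(y)-\psi(x)}\leq\frac{\pi(y)}{\pi(x)}\leq\omega\,\epsilon^{\psi(y)-\psi(x)}.
\end{equation}

\subsection{Resistance Trees}

Let $\rho\geq0$ be a function on moves. Let $\gamma_\rho(z)$ be the least total $\rho$-weight of a spanning tree of moves directed toward $z$, and put $V_\rho=\gamma_\rho-\min\gamma_\rho$.

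The Markov chain tree theorem (see \cite{Young}) states that, for an irreducible chain, the stationary probability of $z$ is proportional to the sum, over spanning trees directed toward $z$, of the products of the transition probabilities on their edges. Suppose that the off-diagonal entries of a stochastic matrix lie in $[\epsilon^{\rho}/C_0,\,C_0\epsilon^{\rho}]$ on moves and vanish elsewhere. There are at most $N^N$ trees, each with $N-1$ edges, so the stationary distribution $\mu$ satisfies
\begin{equation}\label{eq:tree}
C_1^{-1}\epsilon^{V_\rho(z)}\leq\mu(z)\leq C_1\epsilon^{V_\rho(z)},
\end{equation}
where $C_1$ depends only on $C_0$ and $N$. Comparing \eqref{eq:pi} with \eqref{eq:tree} as $\epsilon\to0$ gives $V_R=\psi$.

\subsection{Stochastic Communication Links}

Let $a(t)$ be the profile after step $t$, and let $\F_t$ be the whole history up to that step. Step $t$ has three stages.
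\begin{enumerate}
\item The updating agent $i$ and its trial action are drawn as above, independently of the past.
\item The set $H\ni i$ of agents that it hears is revealed. This set may depend in any way on the past and on the first stage. If $H\neq\I$, we speak of an \emph{outage} and set $O_t=1$. Otherwise $O_t=0$.
\item If $O_t=0$, the agent decides as in BLLL, using fresh randomness. If $O_t=1$, it accepts or rejects the trial action by a \emph{fallback rule}, which is arbitrary and may use the whole history.
\end{enumerate}
Ignoring the unheard agents and using their last received actions are both fallback rules.

\begin{definition}[Error and Outage Rate]
For $T\geq1$, let
\[
\err_T=\frac1T\sum_{t=0}^{T-1}\Pr(a(t)\in\B),\qquad q_T=\frac1T\sum_{t=1}^{T}\Pr(O_t=1).
\]
The error $\err$ and the outage rate $q$ are the upper limits of these quantities as $T\to\infty$.
\end{definition}

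For an irreducible chain, $1-\err$ is the stationary probability of the maximizers, which is the quantity studied in \cite{MYM}.

The model of \cite{MYM} is the following special case. With \emph{independent links}, given the past and the current profile $x$, the links $\{i,j\}$ are up with probabilities $1/(1+\epsilon^{m_{ij}(x)})$, where $m_{ij}(x)>0$. They are independent of each other and of the first stage. With \emph{fallback utilities}, the agent applies the BLLL rule to $U_i(\cdot\,|H)$. This is an arbitrary function on $\A$ for $H\neq\I$, and $U_i(\cdot\,|\I)=U_i$. Summing over $H$ shows that the probability of a move $(x,y)$ of agent $i$ is then within a factor $2^nnK$ of $\epsilon^{R_{\mathrm c}(x,y)}$, where
\begin{equation}\label{eq:Rc}
R_{\mathrm c}(x,y)=\min_{H}\Big\{\big(U_i(x|H)-U_i(y|H)\big)^++\sum_{j\notin H}m_{ij}(x)\Big\}.
\end{equation}
The hypothesis of \cite[Theorems 3 and 4]{MYM} is equivalent to $R_{\mathrm c}=R$. The \emph{indifferent} fallback takes $U_i(\cdot\,|H)$ to be constant for $H\neq\I$. It accepts with probability $1/2$ and uses no information at all.

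\section{Connectivity Thresholds for Binary Log-Linear Learning}

We first allow arbitrary dependence between outages. We then turn to independent links, which can tolerate more failures, and close with examples.

\subsection{BLLL with Arbitrarily Dependent Links}

The first lemma is a version of the classical relation between depth and time scales \cite{Hajek,HS}. Let $h(x)$ be the expected time for the ideal chain $P$ to reach $\A^*$ from $x$, so that $h=0$ on $\A^*$. Put $M=2nK\omega N^2$.

\begin{lemma}\label{lem:h}
For all $x$, we have $0\leq h(x)\leq M\epsilon^{-d}$ and
\[
(Ph)(x)-h(x)\leq-\mathbf 1_{\B}(x)+\omega N\epsilon^{\Delta}.
\]
\end{lemma}

\begin{proof}
Let $G(x,y)$ be the expected number of visits to $y\in\B$ before $\A^*$ is reached from $x$. Then $h(x)=\sum_{y\in\B}G(x,y)\leq\sum_{y\in\B}G(y,y)$.

Give each edge $\{u,v\}$ the conductance $\pi(u)P(u,v)$. Then $G(y,y)$ equals $\pi(y)$ times the effective electrical resistance between $y$ and $\A^*$, and the latter is at most the sum of the inverse conductances along any path from $y$ to $\A^*$ \cite[Chapter 9]{LP}. Choose such a path with fewer than $N$ edges on which $\psi\leq\psi(y)+d$. By \eqref{eq:P} and \eqref{eq:pi}, each of its edges satisfies
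\[
\pi(u)P(u,v)\geq\frac{b\,\pi(y)}{\omega}\,\epsilon^{\max\{\psi(u),\psi(v)\}-\psi(y)}\geq\frac{b\,\pi(y)}{\omega}\,\epsilon^{d}.
\]
Hence $G(y,y)\leq N\omega\epsilon^{-d}/b$, which gives the bound on $h$.

On $\B$ we have $Ph-h=-1$. Since $Ph-h$ has mean zero under $\pi$, it follows that $\sum_{x\in\A^*}\pi(x)(Ph)(x)=\pi(\B)$. All terms are nonnegative, so for $x\in\A^*$ we get $(Ph)(x)\leq\pi(\B)/\pi(x)\leq\omega N\epsilon^{\Delta}$.
\end{proof}

We use $h$ in the way that solutions of the Poisson equation are used in perturbation theory \cite{Schweitzer}. The perturbed process need not be Markov.

\begin{theorem}\label{thm:upper}
For every link process, fallback rule, initial profile, $\tau>0$ and $T\geq1$,
\[
\err_T\leq\omega N\epsilon^{\Delta}+M\epsilon^{-d}\Big(q_T+\frac1T\Big).
\]
In particular, $\err\leq\omega N\epsilon^{\Delta}+Mq\,\epsilon^{-d}$.
\end{theorem}

\begin{proof}
Draw the randomness for the BLLL decision at every step, whether or not it is used. Let $Y_{t+1}$ be the profile that it would produce at step $t+1$ with perfect links. Given $\F_t$, this profile has law $P(a(t),\cdot)$, and $a(t+1)=Y_{t+1}$ unless $O_{t+1}=1$. By Lemma \ref{lem:h},
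\[
h(a(t+1))\leq h(Y_{t+1})+M\epsilon^{-d}O_{t+1}.
\]
Taking expectations and using the lemma again gives
\[
\mathbb E\,h(a(t+1))-\mathbb E\,h(a(t))\leq-\Pr(a(t)\in\B)+\omega N\epsilon^{\Delta}+M\epsilon^{-d}\Pr(O_{t+1}=1).
\]
Sum over $0\leq t<T$. The left sides add up to at least $-M\epsilon^{-d}$, and dividing by $T$ proves the claim.
\end{proof}

The next theorem shows that neither term of the long-run bound can be improved, in any game. Its first setting is a burst channel in the style of Gilbert \cite{Gilbert}, whose bursts last only two steps on average.

\begin{theorem}\label{thm:lower}
Let $0<q\leq1/2$, and let the agents use the indifferent fallback. Consider either of the following settings, in both of which the outage rate is $q$.
\begin{enumerate}
\item[(a)] The game is arbitrary. All links are down when $O_t=1$, where $(O_t)$ is a stationary Markov chain, independent of the agents' randomness, with $\Pr(1\to0)=1/2$ and $\Pr(0\to1)=q/(2(1-q))$.
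\item[(b)] There are two agents with unconstrained actions, and their link is down with probability $q$, independently at each step.
\end{enumerate}
Then, for every $\tau>0$,
\[
\err\geq c\,\min\{1,\ \epsilon^{\Delta}+q\epsilon^{-d}\}.
\]
\end{theorem}

\begin{proof}
The pair $(a(t),O_t)$ is an irreducible Markov chain. Let $\mu$ be the stationary law of $a(t)$, so that $\err=\mu(\B)$. Let $Q$ be the transition matrix of a step with an outage. Then $Q(x,y)\geq b$ whenever $y\sim x$ or $y=x$. Let $L$ be the set of profiles from which no move increases $\phi$. For $x\in L$ we have $P(x,x)\geq1/2\geq b$.

\emph{Step 1: outages spread the mass.} We claim that, for all $y$,
\begin{equation}\label{eq:refresh}
\mu(y)\geq c\sum_{k\geq0}q(1-q)^k\sum_{x\in L}P^k(x,y).
\end{equation}
In setting (a), consider the stationary process and the event that the last $k$ steps had no outage while the $N$ steps before them all had one. These events are disjoint for different $k\geq0$. Since $\Pr(0\to1)\leq q$, the $k$th event has probability at least $2^{-N}q(1-q)^k$. Every entry of $Q^N$ is at least $b^N$. This proves \eqref{eq:refresh}, even with the inner sum taken over all of $\A$.

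In setting (b), the identity $\mu=\mu((1-q)P+qQ)$ gives $\mu=\sum_{k\geq0}q(1-q)^k\mu QP^k$. Fix $x\in L$ and any profile $u$. A $Q$-step leads from $u$ to $(x_1,u_2)$ with probability at least $b$. Since $\phi(x)\geq\phi(x_1,u_2)$, a $P$-step then leads to $x$ with probability at least $b$. Thus $(\mu QP)(x)\geq b^2$, and the terms with $k\geq1$ give \eqref{eq:refresh}.

\emph{Step 2: the first term.} From any profile, fewer than $N$ improving moves lead to $L$. Hence $P^k(y,L)\geq b^N$ for all $y$ and all $k\geq N$. Reversibility and \eqref{eq:pi} give $P^k(x,y)\geq\omega^{-1}\epsilon^{\psi(y)}P^k(y,x)$. Also, $\sum_{k\geq N}q(1-q)^k\geq2^{-N}$. So \eqref{eq:refresh} implies
\begin{equation}\label{eq:gibbs}
\mu(y)\geq c\,\epsilon^{\psi(y)}\quad\text{for all }y,
\end{equation}
and therefore $\mu(\B)\geq c\,\epsilon^{\Delta}$.

\emph{Step 3: the second term.} Suppose first that $d=0$. Choose $x\in\A^*$ and $y\in\B$ with $x\sim y$. In setting (a), the term $k=0$ of Step 1, summed over all of $\A$, gives $\mu(y)\geq cq$. In setting (b), \eqref{eq:gibbs} gives $\mu(y)\geq qb\,\mu(x)\geq cq$.

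Now suppose that $d>0$, and choose $z$ with $d(z)=d$. Then $z\in L$, because a neighbor of $z$ with a larger potential would have a larger depth. Let $Z$ be the set of profiles that can be reached from $z$ by paths on which $\phi>\phi(z)-d$. By the definition of depth, $Z\subseteq\B$.

A move $(u,v)$ that leaves $Z$ has $\phi(v)\leq\phi(z)-d$, so
\[
\pi(u)P(u,v)\leq\pi(v)\leq\omega\pi(z)\epsilon^d.
\]
Stationarity of $\pi$ gives $P^j(z,u)\leq\pi(u)/\pi(z)$ for all $j$. By a union bound over steps and moves, the ideal chain started at $z$ leaves $Z$ within $k$ steps with probability at most $k\omega N^2\epsilon^d$. Consequently,
\begin{equation}\label{eq:exit}
\Pr\nolimits_z(\text{the ideal chain stays in $Z$ up to time }k_0)\geq\tfrac12,\qquad k_0=\frac{\epsilon^{-d}}{2\omega N^2}.
\end{equation}
Keeping only $x=z$ and $k\leq k_0$ in \eqref{eq:refresh}, we obtain
\[
\mu(Z)\geq c\big(1-(1-q)^{\lfloor k_0\rfloor+1}\big)\geq c\big(1-\exp(-qk_0)\big)\geq c\min\{1,q\epsilon^{-d}\}.
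\]
Together with Step 2, this proves the theorem.
\end{proof}

Thus the error tends to zero as $\tau\to0$, for all link processes with outage rate $q=q(\tau)\leq1/2$ and all fallback rules, if and only if $q\epsilon^{-d}\to0$. Optimizing the temperature gives an explicit and order-optimal counterpart of \cite[Theorem 4]{MYM}.

\begin{theorem}\label{thm:target}
Let $0<\ptar<1$, and put
\[
\bar q=\Big(\frac{1-\ptar}{\omega N+M}\Big)^{1+d/\Delta},\qquad\tau=\frac{\Delta+d}{\ln(1/\bar q)}.
\]
Suppose that, at each step, the link states are independent of the choice of the updating agent, and each link is up with probability at least $\pc$. The links may otherwise be arbitrarily dependent. If $1-\pc\leq\bar q/(n-1)$, then $1-\err\geq\ptar$ at the temperature $\tau$, for every fallback rule.

Conversely, consider either setting of Theorem \ref{thm:lower}, with $\pc=1-q$. If some temperature achieves $1-\err\geq\ptar$, then $1-\pc\leq((1-\ptar)/c)^{1+d/\Delta}$.
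\end{theorem}

\begin{proof}
A union bound gives $q\leq(n-1)(1-\pc)\leq\bar q$. At the stated temperature,
\[
\epsilon^\Delta=\bar q\,\epsilon^{-d}=\frac{1-\ptar}{\omega N+M},
\]
so Theorem \ref{thm:upper} proves the first claim.

For the converse, if $\epsilon\geq q^{1/(\Delta+d)}$, then $\epsilon^\Delta\geq q^{\Delta/(\Delta+d)}$. Otherwise, $q\epsilon^{-d}\geq q^{\Delta/(\Delta+d)}$. Theorem \ref{thm:lower} therefore gives $\err\geq c\,q^{\Delta/(\Delta+d)}$ at every temperature.
\end{proof}

\subsection{BLLL with Independent Links}

With independent links, a trap that takes several outages to reach is harder to fall into, and the threshold can be lower than $d$. We compute it within a class of processes that contains the model of \cite{MYM}.

\begin{definition}[Bounded Process]
Let $r$ be a function on moves with $0\leq r\leq R$, and let $C_0\geq1$. The process is $(r,C_0)$-bounded if, for all $t$ and all moves $(x,y)$, on the event $a(t)=x$,
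\[
C_0^{-1}\epsilon^{R(x,y)}\leq\Pr(a(t+1)=y\mid\F_t)\leq C_0\,\epsilon^{r(x,y)}.
\]
\end{definition}

For independent links and a move $(x,y)$ of agent $i$, define
\[
r_m(x,y)=\min\Big\{R(x,y),\ \min_{j\neq i}m_{ij}(x)\Big\}.
\]
All links of agent $i$ are up with probability at least $2^{1-n}$, and an outage has probability at most $\sum_{j\neq i}\epsilon^{m_{ij}(x)}$. So the process is $(r_m,2^nnK)$-bounded for \emph{every} fallback rule.

In the long run, a set of profiles is entered as often as it is left. The least possible flow out of a set therefore cannot exceed the greatest possible flow into it. If $x$ has probability $\epsilon^{W(x)}$, this suggests the \emph{cut inequalities}
\begin{equation}\label{eq:cut}
\min_{\substack{x\in S,\ y\notin S\\ x\sim y}}\big(W(x)+R(x,y)\big)\ \geq\ \min_{\substack{u\notin S,\ v\in S\\ u\sim v}}\big(W(u)+r(u,v)\big)
\qquad\text{for all }\emptyset\neq S\subsetneq\A.
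\end{equation}
For a fixed $W$, these are of the same type as the circulation conditions for max-balanced flows of Hartmann and Schneider \cite{HaS}. Here $W$ is the unknown.

The inequalities can be checked by graph searches. Call $W(u)+r(u,v)$ the \emph{level} of the move $(u,v)$. For a move $e=(x,y)$, put $\theta_e=W(x)+R(x,y)$. Let $S_e$ consist of $x$ and the profiles from which $x$ can be reached by moves of level at most $\theta_e$. Then
\begin{equation}\label{eq:test}
W\text{ satisfies \eqref{eq:cut}}\quad\Longleftrightarrow\quad y\in S_e\ \text{ for every move }e=(x,y).
\end{equation}
Indeed, if $y\notin S_e$, then $e$ leaves $S_e$ while every move entering $S_e$ has level above $\theta_e$, so \eqref{eq:cut} fails. Conversely, given $S$, let $e=(x,y)$ attain the minimum on the left of \eqref{eq:cut}. If $y\in S_e$, then some path from $y$ to $x$ enters $S$ by a move of level at most $\theta_e$.

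\begin{lemma}\label{lem:cut}
Let $0\leq r\leq R$. The inequalities \eqref{eq:cut} have a least nonnegative solution $W_r$. It is nondecreasing in $r$, and $W_r\leq\psi$. Moreover, $V_\rho\geq W_r$ for every $\rho$ with $r\leq\rho\leq R$, and $V_\rho=W_r$ for at least one such $\rho$.
\end{lemma}

\begin{proof}
The function $\psi$ is a solution, because $\psi(x)+R(x,y)$ is symmetric in $x$ and $y$, and $r\leq R$. Both sides of \eqref{eq:cut} commute with pointwise infima in $W$. Hence the infimum $W_r$ of all nonnegative solutions is a solution. Raising $r$ only shrinks the set of solutions, which gives monotonicity.

For $r\leq\rho\leq R$, let $Q_\rho$ be the stochastic matrix whose off-diagonal entries are $\epsilon^{\rho}/N$ on moves and zero elsewhere. Its stationary flows into and out of $S$ are equal. By \eqref{eq:tree}, letting $\epsilon\to0$ shows that $V_\rho(x)+\rho(x,y)$ has the same minimum over the moves entering $S$ as over those leaving $S$. Since $r\leq\rho\leq R$, it follows that $V_\rho$ solves \eqref{eq:cut}. Thus $V_\rho\geq W_r$.

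Now take $W=W_r$. For each move $e=(x,y)$, choose a directed cycle $\Gamma_e$ through $e$ whose highest level is as small as possible, and call that level $\ell(e)$. Cycles of length two are allowed. By \eqref{eq:test},
\[
W(x)+r(x,y)\leq\ell(e)\leq\theta_e,
\]
so $\rho(x,y)=\ell(e)-W(x)$ lies between $r(x,y)$ and $R(x,y)$.

The function $J=\sum_e\epsilon^{\ell(e)}\mathbf 1_{\Gamma_e}$ on moves is a circulation. If $e'\in\Gamma_e$, then $\ell(e')\leq\ell(e)$. Therefore $\epsilon^{\ell}\leq J\leq N^2\epsilon^{\ell}$. The numbers $J(x,y)\epsilon^{-W(x)}/N^3$ thus lie in $[\epsilon^{\rho}/N^3,\epsilon^{\rho}/N]$, and they are the off-diagonal entries of a stochastic matrix. Since $J$ is a circulation, the stationary distribution of this matrix is proportional to $\epsilon^{W}$. Finally, $\min W=0$, because $0\leq W\leq\psi$. Letting $\epsilon\to0$ in \eqref{eq:tree} gives $V_\rho=W$.
\end{proof}

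\begin{remark}\label{rem:alg}
If $\phi$ and $r$ are integer valued, $W_r$ can be computed by a lifting procedure like the one used for energy games \cite{Brim}. Start from $W=0$. While some move $e=(x,y)$ has $y\notin S_e$, increase $W(x)$ by one.

This preserves $W\leq W_r$. Indeed, every move entering $S_e$ has an integer level above $\theta_e$, so \eqref{eq:cut} for $W_r$ and $S_e$ gives $W_r(x)+R(x,y)\geq\theta_e+1$. By \eqref{eq:test}, the procedure ends at $W_r$. It makes at most $N\max\psi$ increments, so its running time is polynomial in $N$ and $\max\psi$.
\end{remark}

We now show that the worst-case error exponent is
\[
g(r)=\min_{x\in\B}W_r(x).
\]

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] Every $(r,C_0)$-bounded process satisfies $\err\leq C_1\epsilon^{g(r)}$, where $C_1$ depends only on $C_0$ and $N$.
\item[(b)] For independent links with any exponents $m_{ij}(x)>0$, there are fallback utilities, not depending on $\tau$, for which $\err\geq c\,\epsilon^{g(r_m)}$ at every $\tau>0$.
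\end{enumerate}
Hence, with independent links, $\err\to0$ as $\tau\to0$ for all fallback utilities if and only if $g(r_m)>0$. In that case, the convergence is uniform over all fallback rules.
\end{theorem}

\begin{proof}
(a) Choose a sequence of horizons $T$ along which $\err_T\to\err$ and the averages
\[
\frac1T\sum_{t<T}\Pr(a(t)=x,\ a(t+1)=y)
\]
converge for all $x,y$. Call their limits $J(x,y)$. The row sums and the column sums of $J$ form the same probability vector $\nu$, and $\nu(\B)=\err$. For $x\sim y$,
\[
\nu(x)\,\epsilon^{R(x,y)}/C_0\leq J(x,y)\leq C_0\,\nu(x)\,\epsilon^{r(x,y)}.
\]
Since $\nu(y)\geq J(x,y)$, connectivity implies that $\nu>0$ everywhere. Thus $J(x,y)/\nu(x)$ is a stochastic matrix with stationary distribution $\nu$. Its entries on moves are within a factor $C_0$ of $\epsilon^{\rho}$ for some $\rho$ with $r\leq\rho\leq R$. By \eqref{eq:tree} and Lemma \ref{lem:cut}, $\nu(x)\leq C_1\epsilon^{W_r(x)}$. Summing over $\B$, and absorbing a factor $N$ into $C_1$, proves (a).

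(b) For a total order $\prec$ on $\A$, let $\sigma_\prec(x,y)=r(x,y)$ if $x\prec y$, and $\sigma_\prec(x,y)=R(x,y)$ otherwise. We first prove that, for every $r$,
\begin{equation}\label{eq:order}
g(r)=\min_{\prec}\ \min_{x\in\B}V_{\sigma_\prec}(x).
\end{equation}
Lemma \ref{lem:cut} shows that the right side is at least $g(r)$. For the other inequality, we use a step of policy improvement. Ordering the states in this way is familiar from Markov decision processes with interval parameters \cite{GLD}.

Take $\rho$ with $V_\rho=W_r$. Write $\mu_\sigma$ for the stationary distribution of the matrix $Q_\sigma$ from the proof of Lemma \ref{lem:cut}. Fix $\epsilon$. Since $Q_\rho$ is irreducible, the equation $f-Q_\rho f=\mathbf 1_\B-\mu_\rho(\B)$ has a solution $f$. Choose $\prec$ so that $f(x)<f(y)$ implies $x\prec y$, and put $\sigma=\sigma_\prec$. Then
\[
\mu_\sigma(\B)-\mu_\rho(\B)=\mu_\sigma(Q_\sigma-Q_\rho)f
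=\sum_x\mu_\sigma(x)\sum_{y\sim x}(Q_\sigma-Q_\rho)(x,y)\,\big(f(y)-f(x)\big).
\]
In each term, $(Q_\sigma-Q_\rho)(x,y)$ and $f(y)-f(x)$ are both nonnegative if $x\prec y$, and both nonpositive otherwise. Hence $\mu_\sigma(\B)\geq\mu_\rho(\B)$. There are finitely many orders, so one of them serves along a sequence $\epsilon\to0$. For that order, \eqref{eq:tree} gives $\min_\B V_\sigma\leq\min_\B V_\rho=g(r)$. This proves \eqref{eq:order}.

Now let $r=r_m$, and take an order that attains \eqref{eq:order}. For all $i$ and all $H\neq\I$, set
\[
U_i(x|H)=R_{\max}\cdot|\{u:u\prec x\}|.
\]
If $x\prec y$, then \eqref{eq:Rc} gives $R_{\mathrm c}(x,y)=r_m(x,y)$. Otherwise, every term of \eqref{eq:Rc} with $H\neq\I$ is at least $R_{\max}$, and $R_{\mathrm c}(x,y)=R(x,y)$. So $R_{\mathrm c}=\sigma_\prec$, and \eqref{eq:tree} proves (b). The final claims follow from (a) and (b).
\end{proof}

\begin{remark}
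Part (a) contains the main theorem of \cite{MYM}. Under its hypothesis the process is $(R,2^nnK)$-bounded, and $W_R=V_R=\psi$, so $\err=O(\epsilon^\Delta)$.

Part (a) also covers agents that detect every outage and then reject the trial action. If the conditional probability of no outage, given the past and the first stage, is always at least $p>0$, this process is $(R,1/(bp))$-bounded. Such agents need no improvement in connectivity as $\tau\to0$. Our lower bounds concern agents that act on incomplete information, as they do in \cite{MYM}.
\end{remark}

\begin{remark}\label{rem:blind}
The utilities in part (b) are general functions on $\A$, as the model permits, and they may depend on unheard actions. If the outage probability is allowed to depend on the trial move, the indifferent fallback attains the same exponent. Take $\rho$ with $V_\rho=W_{r_m}$. Let an outage occur with probability $\epsilon^{\rho(x,y)}/2$ on the trial moves with $\rho(x,y)<R(x,y)$, and never otherwise. This is at most the failure probability of the agent's weakest link. The transition probabilities are then $\asymp\epsilon^\rho$, and \eqref{eq:tree} applies.
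\end{remark}

Finally, suppose that the links are identical, with $m_{ij}(x)=m$ and $\pc=1/(1+\epsilon^m)$. For $m\geq0$, write $g(m)$ for $g(\min\{R,m\})$.

\begin{theorem}\label{thm:transition}
Consider independent and identical links.
\begin{enumerate}
\item[(a)] There is a number $m_0$ such that, for $m>0$, the error tends to zero as $\tau\to0$ for all fallback utilities if and only if $m>m_0$. It satisfies
\[
d/D\leq m_0\leq d\qquad\text{and}\qquad m_0<R_{\max}.
\]
\item[(b)] For $1/2<\pc<1$,
\[
\inf_{\tau>0}\ \sup_{\text{fallback rules}}\err\ \asymp\ \Big(\frac{1-\pc}{\pc}\Big)^{\kappa},
\qquad\kappa=\max_{m>0}\frac{g(m)}{m}\geq\frac{\Delta}{\min\{R_{\max},\ \Delta+d\}}.
\]
\item[(c)] For two agents with unconstrained actions, $g(m)=\min\{\Delta,(m-d)^+\}$. Hence $m_0=d$ and $\kappa=\Delta/(\Delta+d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cut}, $g(m)$ is nondecreasing. By \eqref{eq:order}, it is continuous and piecewise linear, with finitely many pieces. We have $g(0)=0$, because $W=0$ solves \eqref{eq:cut} when $r=0$. We also have $g(m)=\Delta$ for $m\geq R_{\max}$. The outage rate is at most $(n-1)\epsilon^m$, so comparing Theorems \ref{thm:upper} and \ref{thm:exact}(b) as $\epsilon\to0$ gives
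\begin{equation}\label{eq:glow}
g(m)\geq\min\{\Delta,(m-d)^+\}.
\end{equation}

(a) Let $m_0=\max\{m\geq0:g(m)=0\}$. The equivalence follows from Theorem \ref{thm:exact}, and the facts above give $m_0\leq d$ and $m_0<R_{\max}$.

For the lower bound, assume $d>0$, and take $z$ and $Z$ from the proof of Theorem \ref{thm:lower}. Consider a fallback rule that alternates between two modes. In the first mode, which lasts until $z$ is reached, it accepts exactly the moves that reduce the graph distance to $z$. In the second mode, which lasts until $Z$ is left, it rejects every move.

In the first mode, each step reduces the distance with probability at least $b\epsilon^m$. Its expected duration is therefore at most $D(b\epsilon^m)^{-D}$. The second mode is the ideal chain with idle steps inserted, so by \eqref{eq:exit} its expected duration is at least $k_0/2$. The process regenerates whenever the second mode begins, and that mode is spent in $\B$. The renewal-reward theorem gives $\err\geq c\min\{1,\epsilon^{Dm-d}\}$. By Theorem \ref{thm:exact}(a), $g(m)\leq(Dm-d)^+$, and so $m_0\geq d/D$.

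(b) Put $u=(1-\pc)/\pc$. As $\tau$ ranges over $(0,\infty)$, so does $m=\tau\ln(1/u)$, and $\epsilon^m=u$. The constants in Theorem \ref{thm:exact} do not depend on $m$ or $\tau$. Hence the worst-case error is $\asymp\epsilon^{g(m)}=u^{g(m)/m}$. The function $g(m)/m$ is continuous, is constant near zero, and tends to zero at infinity, so it attains its maximum. The lower bound on $\kappa$ follows by taking $m=R_{\max}$ and $m=\Delta+d$.

(c) Theorem \ref{thm:lower}(b), with $q=\epsilon^m/(1+\epsilon^m)$, and Theorem \ref{thm:exact}(a) give the reverse of \eqref{eq:glow}.
\end{proof}

\subsection{Illustrative Examples}\label{sec:examples}

The example in \cite{MYM} has two agents with two unconstrained actions each. Its potential is
\[
\begin{array}{c|cc}
\phi&\mathrm L&\mathrm R\\\hline
\mathrm T&2&3\\
\mathrm B&4&1
\end{array}
\]
Here $\Delta=1$ and $R_{\max}=3$. The best route from $(\mathrm T,\mathrm R)$ to the maximizer passes through $(\mathrm T,\mathrm L)$, so $d=1$. Theorem \ref{thm:transition}(c) gives $m_0=1$. The transition found in \cite{MYM} for one choice of fallback utilities is thus located at the critical depth, and no other fallback rule needs a larger $m$. The theorem also identifies the best worst-case tuning, $m=2$, whose error is of order $(1-\pc)^{1/2}$. The choice $m=3$ prescribed by the earlier condition gives order $(1-\pc)^{1/3}$.

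The thresholds $m_0$, $d$ and $R_{\max}$ can be far apart. Let the first agent move between neighboring points of a line $x_0,x_1,\dots$, let the second agent have a single action, and let both utilities equal $\phi$. Fix an integer $k\geq2$, and let $\psi$ take the successive values
\[
0,\ 1,\ \dots,\ k,\ 1.
\]
Then $\Delta=1$ and $d=R_{\max}=k-1$. On a line,
\[
V_\rho(x_j)-V_\rho(x_0)=\sum_{l=1}^{j}\big(\rho(x_{l-1},x_l)-\rho(x_l,x_{l-1})\big).
\]
All these differences are smallest when $\rho=r_m$ on forward moves and $\rho=R$ on backward moves. Hence $g(m)=(k\min\{1,m\}-k+1)^+$, which gives $m_0=1-1/k$ and $\kappa=1$. With independent links, the best worst-case error is of order $1-\pc$. The choice $m=R_{\max}$ gives only order $(1-\pc)^{1/(k-1)}$.

If instead $\psi$ takes the values $0,1,\dots,k,k-1,\dots,1$, then $R_{\max}=1$ and $d=k-1$. The condition of \cite{MYM} now holds with $m=1$. Yet the bursty links of Theorem \ref{thm:lower}(a), with the same $\pc$, keep the error bounded away from zero for every $m\leq k-1$. The independence assumption in that result is therefore essential.

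\section{Conclusions}

We have determined the connectivity that BLLL needs in the worst case over outage behaviors. With arbitrarily dependent links, the critical exponent is the depth $d$, and the tolerable failure probability is of order $(1-\ptar)^{1+d/\Delta}$. With independent links, the error exponent is given by the least solution of a system of cut inequalities, and for identical links it produces a single transition in every game.

Two limitations remain. The bounds are sharp in the temperature and the connectivity, but we have not optimized their dependence on the size of the game. Also, for independent links and fallback utilities that read only the actions actually heard, $g(r_m)>0$ is still sufficient, but we have proved it necessary only for two agents with unconstrained actions and identical links.

\end{document}
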